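\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage{amssymb,mathtools}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title[Sample Spaces of Hessian Families]{Sample Spaces of Hessian Deformed Exponential Families}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Matsuzoe and Takatsu gave a sufficient condition for the $(h,\tau)$-divergence to induce a Hessian structure on an $(h,\tau)$-exponential family over a compact sample space. We study how small the sample space can be when $\tau$ is not affine and the family has dimension $n\geq2$. Among pairs $(h,\tau)$ satisfying a concavity and a nondegeneracy condition, the least number of points is $2n$ for $n=2,3$ and $2n+1$ for $n\geq4$. For $q$-exponential families with $q\geq1$ and $\tau(t)=t^\lambda$, where $0<\lambda\neq1$, no finite sample space is possible. In this case a compact sample space is possible in some dimension $n\geq2$ if and only if $q>1$ or $\lambda$ is rational.
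\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
Let $\mu$ be a Radon measure of full support on a compact Hausdorff space $\X$, the \emph{sample space}. By a \emph{gauge} we mean a triple $(h,\tau,I)$, where $I\subset(0,\infty)$ is an open interval, $\tau\in C^\infty(I)$ satisfies $\tau'>0$, and $h\in C^\infty(\tau(I))$ satisfies $h''>0$. Put $\ell\coloneqq h'\circ\tau$. The \emph{$(h,\tau)$-divergence} \cite{Zhang,NZ} between two $I$-valued probability densities is
\[
D_{h,\tau}(p,p')\coloneqq\int_\X\bigl[h(\tau(p))-h(\tau(p'))-(\tau(p)-\tau(p'))\,\ell(p')\bigr]d\mu .
\]
An $n$-dimensional \emph{$(h,\tau)$-exponential family} is a family $\M=\{p_\theta\}$ of such densities, indexed by a connected open subset of $\R^n$, of the form
\begin{equation}\label{family}
\ell(p_\theta(x))=\langle\theta,T(x)\rangle-c(x)-\psi(\theta).
\end{equation}
Here $T=(T_i)_{i=1}^n$ and $c$ are continuous, $\psi$ is smooth, and $\one,T_1,\dots,T_n$ are linearly independent. The divergence induces a Riemannian metric and a connection on $\M$, namely
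\begin{equation}\label{geom}
\begin{split}
g^{h,\tau}(\partial_i,\partial_j)&=\int_\X\partial_i\ell(p_\theta)\,\partial_j\tau(p_\theta)\,d\mu,\\
g^{h,\tau}(\nabla^{h,\tau}_{\partial_i}\partial_j,\partial_k)&=\int_\X\partial_i\partial_j\ell(p_\theta)\,\partial_k\tau(p_\theta)\,d\mu .
\end{split}
\end{equation}
They form a \emph{Hessian structure} if $\nabla^{h,\tau}$ is flat and $g^{h,\tau}$ is locally the $\nabla^{h,\tau}$-Hessian of a function.

Matsuzoe and Takatsu \cite[Theorem~1.3]{MT} proved that this happens whenever
\[
\II_\tau(p)\coloneqq\int_\X\tau(p)\,d\mu
\]
is constant on $\M$. If $\tau$ is affine, their hypothesis always holds, and $n+1$ points suffice to carry an $n$-dimensional example. If $\tau$ is not affine, the hypothesis is a second equation for the function $\psi$, which is already determined by normalization. The example given for this case \cite[Remark~5.8(2)]{MT} is a Gaussian location family with $\tau(t)=t^\lambda$, and its sample space is not compact. We therefore ask which finite or compact sample spaces the theorem can reach when $\tau$ is not affine.

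Our negative results assume only that $\nabla^{h,\tau}$ is flat, so they limit every possible weakening of the hypothesis on $\II_\tau$. All our examples satisfy that hypothesis as it stands. Since every connection on a curve is flat, we take $n\geq2$. The first result concerns the following class of gauges.

\begin{condition}\label{nondeg}
The inequality $\ell''<0$ holds on $I$, and there is no nonempty open subinterval of $I$ on which $\tau(t)$ is a linear combination of $1$, $t$ and $\ell(t)$.
\end{condition}

The first requirement is the assumption $\chi_{h,\tau}'>0$ of \cite[Corollary~4.7]{MT}. The second excludes affine $\tau$, also after a multiple of $\ell$ has been added.

\begin{theorem}\label{finite}
For $n\geq2$, set
\[
N_n\coloneqq\begin{cases}2n&\text{if }n=2,3,\\ 2n+1&\text{if }n\geq4.\end{cases}
\]
\begin{enumerate}
\item\label{lower} Let $(h,\tau,I)$ satisfy Condition~\ref{nondeg}. If $\nabla^{h,\tau}$ is flat on an $n$-dimensional $(h,\tau)$-exponential family over $\X$, then $\X$ has at least $N_n$ points.
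\item\label{upper} There exist a gauge satisfying Condition~\ref{nondeg} and an $n$-dimensional $(h,\tau)$-exponential family over exactly $N_n$ points on which $\II_\tau$ is constant.
\end{enumerate}
\end{theorem}

Thus leaving the affine case in this way costs about half of the dimension of the probability simplex.

We next fix the gauge. For $q\geq1$ and $\lambda>0$, consider
\begin{equation}\label{power}
I=(0,\infty),\qquad\tau(t)=t^\lambda,\qquad h(r)=\int_1^r\ln_q(t^{1/\lambda})\,dt,
\end{equation}
where $\ln_q(t)\coloneqq\int_1^ts^{-q}ds$. Then $\ell=\ln_q$, so \eqref{family} is a $q$-exponential family, and an ordinary exponential family if $q=1$. Up to a constant factor, $D_{h,\tau}$ is the alpha-beta divergence \cite{CCA} with parameters $(\lambda,1-q)$. The case $q=1$ is the gauge of the Gaussian example above, and $\lambda=q$ is the gauge $(f_q,\chi_q)$ of \cite[Section~7]{MT}.

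\begin{theorem}\label{compact}
Let $n\geq2$, $q\geq1$ and $\lambda>0$ with $\lambda\neq1$, and let the gauge be \eqref{power}. In the following, a family means an $n$-dimensional $(h,\tau)$-exponential family over a compact sample space.
\begin{enumerate}
\item\label{nofinite} If $\nabla^{h,\tau}$ is flat on a family, then its sample space is infinite.
\item\label{rational} Let $q=1$. If $\lambda$ is irrational, then $\nabla^{h,\tau}$ is flat on no family. If $\lambda$ is rational, then there is a family on which $\II_\tau$ is constant.
\item\label{deformed} Let $q>1$. If $(n-2)(q-1)<2\min\{1,\lambda\}$, in particular if $n=2$, then there is a family on which $\II_\tau$ is constant.
\end{enumerate}
\end{theorem}

Consequently, the gauge \eqref{power} gives a Hessian structure on some $q$-exponential family of dimension at least two over a compact sample space if and only if $q>1$ or $\lambda\in\mathbb{Q}$. In particular, noncompactness in the Gaussian example is unavoidable exactly when $\lambda$ is irrational.

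Let us describe the closest earlier work. Without the normalization of mass, every gauge gives a dually flat structure on positive measures over a finite set \cite{Amari}. For normalized deformed exponential families, Hessian and conformally Hessian geometries are studied in \cite{AOM,NZ,MT}. Ohara and Ishi \cite{OI} classified the models over a finite set that are both exponential and mixture families, which is a different overdetermined problem. We know of no earlier bound on the sample space for the question considered here.

Theorem~\ref{finite} is related to web geometry. Over $N$ points, the functions $p\mapsto p(x)$ define an $N$-web on $\M$. The form \eqref{family}, the normalization and the constancy of $\II_\tau$ give $N-n+1$ abelian relations. If the web is in general position, Chern's bound on the rank \cite{Chern} yields $N\geq2n$. The case $N=2n$ is that of the double translation hypersurfaces of Lie and Wirtinger (see \cite{Little}). This theory suggested the coordinates in Section~\ref{equality} and the examples in Section~\ref{examples}. However, the web of a statistical model need not be in general position. We give a direct proof without that assumption, and obtain the additional point for $n\geq4$ from convexity.

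Section~\ref{pre} fixes notation and draws a consequence of flatness. Theorem~\ref{finite} is proved in Section~\ref{pf1}. In Section~\ref{riesz} we construct a compactly supported positive measure two of whose Riesz potentials are constant on a ball in a hyperplane. This is used in Section~\ref{pf2}, where Theorem~\ref{compact} is proved.

\section{Preliminaries}\label{pre}
\subsection{Notation}
For compact $\X$, the description \eqref{family} agrees with the definition in \cite{MT}, by Propositions~4.3 and~4.5 and Lemma~4.6 there. Any two smooth functions $\tau,\ell$ on $I$ with positive derivatives come from a gauge, by taking $h'=\ell\circ\tau^{-1}$. On $\ell(I)$ we define
\[
E\coloneqq\ell^{-1},\qquad F\coloneqq\tau\circ\ell^{-1}.
\]
Then $E',F'>0$. Condition~\ref{nondeg} says that $E''>0$ and that
\[
Q\coloneqq F''/E''
\]
is not constant on any nonempty open interval.

For a family \eqref{family}, put
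\[
V\coloneqq\operatorname{span}\{\one,T_1,\dots,T_n\},\qquad u\coloneqq\ell(p_\theta).
\]
The map $u$ embeds $\M$ as a hypersurface in the affine space $V-c$. The functions $\one,\partial_1u,\dots,\partial_nu$ form a basis of $V$, and $\partial_i\partial_ju=-\psi_{ij}\one$, where $\psi_{ij}\coloneqq\partial_i\partial_j\psi$. Differentiating $\int E(u)\,d\mu=1$ twice gives
\[
\psi_{ij}\int_\X E'(u)\,d\mu=\int_\X E''(u)\,\partial_iu\,\partial_ju\,d\mu .
\]
Hence $(\psi_{ij})$ is positive definite if $\ell''<0$.

\subsection{Flat connection}
We use flatness only through the next lemma. Its proof is the standard application of the Gauss equation for affine hypersurfaces (cf.\ \cite[Chapter~II]{NS}).

\begin{lemma}\label{gauss}
Let $n\geq2$ and $\ell''<0$. If $\nabla^{h,\tau}$ is flat on $\M$, then there is $f\in V\setminus\{0\}$ such that $\int_\X f\,\tau(p)\,d\mu$ is constant on $\M$.
\end{lemma}
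\begin{proof}
Write $\nabla=\nabla^{h,\tau}$. Each $p\in\M$ defines an inner product $(v,w)_p\coloneqq\int vwF'(u)\,d\mu$ on $V$. Let $Y=\sum_kY^k\partial_k$ be the vector field for which
\[
\nu\coloneqq\one-\sum_kY^k\partial_ku
\]
is orthogonal to all $\partial_iu$. Note that $\nu\neq0$. By \eqref{geom}, we have $\nabla_{\partial_i}\partial_j=-\psi_{ij}Y$, so the curvature tensor is
\[
\mathrm{Rm}(\partial_i,\partial_j)\partial_k=-\psi_{jk}\nabla_{\partial_i}Y+\psi_{ik}\nabla_{\partial_j}Y .
\]
Given a tangent vector $X$, choose a unit vector $X'$ orthogonal to $X$, both with respect to $(\psi_{ij})$. Then $0=\mathrm{Rm}(X,X')X'=-\nabla_XY$. Thus $\partial_iY^k=\alpha_iY^k$ with $\alpha_i\coloneqq\sum_j\psi_{ij}Y^j$, and hence $\partial_i\nu=\alpha_i\nu$. Since $\M$ is connected, $\nu$ spans a fixed line $\R f$ in $V$. It follows that $\partial_i\int fF(u)\,d\mu=(f,\partial_iu)_p=0$.
\end{proof}

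\section{Proof of Theorem~\ref{finite}}\label{pf1}
In Sections~\ref{isotropy} and~\ref{equality}, we assume the hypotheses of Theorem~\ref{finite}\eqref{lower} and that $N\coloneqq\#\X$ is finite. The arguments are local, so we may shrink $\M$ to a nonempty connected open subset at any time.

\subsection{An isotropic subspace}\label{isotropy}
We write $v_x$ for the value of $v\in\R^\X$ at $x$, and $\mu_x$ for $\mu(\{x\})$. With $f$ as in Lemma~\ref{gauss}, put $E_x\coloneqq\mu_xE$ and $F_x\coloneqq\mu_xf_xF$. Unless an argument is displayed, $E_x$, $F_x$ and their derivatives are evaluated at $u_x$. On $\M$, the sum $\sum_xE_x$ equals $1$ and the sum $\sum_xF_x$ is constant. Through $du$ we identify
\begin{equation}\label{tangent}
T_p\M=\Bigl\{v\in V\Bigm|\sum_xE_x'v_x=0\Bigr\}.
\end{equation}

\begin{lemma}\label{convex}
No nonzero $v\in V$ is tangent to $\M$ at every point of a nonempty open set. In particular, no $u_x$ is constant on such a set.
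\end{lemma}
\begin{proof}
If $\sum_xE_x'v_x=0$ on an open set, then differentiation along $v$ gives $\sum_xE_x''v_x^2=0$, so $v=0$. If $u_x$ were constant on an open set, the tangent space there would be the fixed hyperplane $\{v\in V\mid v_x=0\}$.
\end{proof}

The linear form $w\mapsto\sum_xF_x'w_x$ vanishes on $T_p\M$. Hence there is a smooth function $\rho$ on $\M$ such that
\begin{equation}\label{multiplier}
\sum_xF_x'w_x=\rho\sum_xE_x'w_x\quad\text{for }w\in V.
\end{equation}
The left-hand side is positive for $w=f$, so $\rho$ has no zero. Changing the sign of $f$ if necessary, we assume $\rho>0$. Set
\begin{equation}\label{kappa}
\kappa_x\coloneqq F_x''-\rho E_x''=E_x''\cdot\bigl(f_xQ(u_x)-\rho\bigr).
\end{equation}
Differentiating \eqref{multiplier}, we get
\begin{equation}\label{second}
\sum_x\kappa_xv_xw_x=d\rho(v)\sum_xE_x'w_x\quad\text{for }v\in T_p\M\text{ and }w\in V.
\end{equation}

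By Lemma~\ref{convex} and Condition~\ref{nondeg}, we can shrink $\M$ so that no $Q'(u_x)$ has a zero on $\M$. Shrinking again, for one $x$ after another, we arrange that each $\kappa_x$ vanishes either everywhere or nowhere. Let $Z$ be the set of $x$ with $\kappa_x\equiv0$.

\begin{lemma}\label{twon}
We have $N-\#Z\geq2n$.
\end{lemma}
\begin{proof}
Suppose that $v\in T_p\M$ vanishes outside $Z$. Then \eqref{second} with $w=\one$ gives $d\rho(v)=0$. For $x\in Z$ we have $\rho=f_xQ(u_x)$ on $\M$. Thus $f_x\neq0$ and $0=d\rho(v)=f_xQ'(u_x)v_x$, which shows $v=0$.

Restriction to $\X\setminus Z$ is therefore injective on $T_p\M$. By \eqref{tangent} and \eqref{second}, its image is totally isotropic for the nondegenerate form $\sum_{x\notin Z}\kappa_xv_xw_x$. Such a subspace has dimension at most $(N-\#Z)/2$.
\end{proof}

\subsection{The case of $2n$ points}\label{equality}
Assume $N=2n$. By Lemma~\ref{twon}, no $\kappa_x$ has a zero. Since $V$ has codimension $n-1$, there are vectors $b_x$ spanning $\R^{n-1}$ such that
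\[
V=\Bigl\{v\in\R^\X\Bigm|\sum_xv_xb_x=0\Bigr\}.
\]
Then
\begin{equation}\label{constants}
\sum_xu_xb_x\quad\text{and}\quad\sum_xE_x(u_x)\quad\text{are constant on }\M.
\end{equation}
By \eqref{multiplier}, there is a smooth map $\eta\colon\M\to\R^{n-1}$ with
\begin{equation}\label{eta}
F_x'(u_x)-\rho E_x'(u_x)=\langle\eta,b_x\rangle\quad\text{for }x\in\X .
\end{equation}
Its differential reads
\begin{equation}\label{du}
du_x=\kappa_x^{-1}\bigl(E_x'\,d\rho+\langle d\eta,b_x\rangle\bigr).
\end{equation}
A tangent vector annihilated by $d\rho$ and $d\eta$ is thus zero. After shrinking, $(\rho,\eta)$ is a coordinate system on $\M$.

Divide the points $x$ with $b_x\neq0$ into classes $J_1,\dots,J_m$ according to the line $\R b_x$. Choose a vector $\beta_j$ spanning the $j$th line, and write $b_x=\varepsilon_x\beta_j$ for $x\in J_j$. Define functions on $\M$ by
\[
\omega_x\coloneqq\frac{\varepsilon_x^2}{\kappa_x},\qquad\xi_x\coloneqq\frac{E_x'}{\varepsilon_x},\qquad W_j\coloneqq\sum_{x\in J_j}\omega_x .
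\]
Substituting \eqref{du} into the differentials of \eqref{constants} and comparing the coefficients of $d\rho$ and $d\eta$, we obtain
\begin{gather}
\sum_jW_j\,\beta_j\otimes\beta_j=0,\label{ra}\\
\sum_j\Bigl(\sum_{x\in J_j}\omega_x\xi_x\Bigr)\beta_j=0,\label{rb}\\
\sum_x\kappa_x^{-1}(E_x')^2=0.\label{rc}
\end{gather}

\begin{lemma}\label{single}
If $J_j=\{x\}$, then $f_x=0$, and consequently $W_j<0$ on $\M$.
\end{lemma}
\begin{proof}
We work near a point with coordinates $(\rho_0,\eta_0)$. For $y\in\X$, since $\kappa_y\neq0$, the equation $F_y'(U)-\rho E_y'(U)=s$ has a locally unique smooth solution $U=U_y(\rho,s)$ with $\partial_sU_y\neq0$. By \eqref{eta}, we have $u_y=U_y(\rho,\langle\eta,b_y\rangle)$.

For each $y\neq x$, choose $\zeta_y\in\R^{n-1}$ with $\langle\zeta_y,b_y\rangle=0$ and $\langle\zeta_y,b_x\rangle=1$. Differentiate the two sums in \eqref{constants} with respect to $\eta$, successively in these $N-1$ directions. Only the terms indexed by $x$ survive, and we get
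\[
\partial_s^{N-1}U_x=0,\qquad\partial_s^{N-1}(E_x\circ U_x)=0 .
\]
Hence, for each small $t$, the function
\[
\phi_t(s)\coloneqq E_x'(U_x(\rho_0+t,s))=\frac{\partial_s(E_x\circ U_x)}{\partial_sU_x}(\rho_0+t,s)
\]
is rational in $s$.

The defining equation shows that $U_x(\rho_0+t,s-t\phi_0(s))=U_x(\rho_0,s)$. It follows that
\[
(\mathrm{id}+t\phi_t)\circ(\mathrm{id}-t\phi_0)=\mathrm{id}.
\]
So the rational map $\mathrm{id}-t\phi_0$ has degree one for all small $t$. It has a pole at $\infty$ for all but at most one $t$, and then has no other pole. Therefore $\phi_0(s)=\alpha s+\alpha'$ for some constants $\alpha,\alpha'$. In other words,
\[
E_x'(U)=\alpha\bigl(F_x'(U)-\rho_0E_x'(U)\bigr)+\alpha'
\]
for $U$ in an interval. Differentiation gives $1=\alpha(f_xQ(U)-\rho_0)$. Since $Q$ is not constant on this interval, $f_x=0$. Finally, \eqref{kappa} gives $\kappa_x=-\rho E_x''<0$.
\end{proof}

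We call $J_j$ \emph{isolated} if $\beta_j$ is not in the span of the other $\beta_i$.

\begin{lemma}\label{pair}
If $J_j=\{x,y\}$ has two elements, then $\xi_x-\xi_y$ does not vanish identically on $\M$. An isolated class has at least three elements.
\end{lemma}
\begin{proof}
For a class $\{x,y\}$, the vector $\varepsilon_x^{-1}\one_{\{x\}}-\varepsilon_y^{-1}\one_{\{y\}}$ lies in $V$, and it is tangent to $\M$ wherever $\xi_x=\xi_y$. The first claim thus follows from Lemma~\ref{convex}.

If $J_j$ is isolated, apply to \eqref{ra} and \eqref{rb} a linear form that takes the value $1$ on $\beta_j$ and vanishes on the other $\beta_i$. This gives
\[
\sum_{x\in J_j}\omega_x=\sum_{x\in J_j}\omega_x\xi_x=0\quad\text{on }\M.
\]
As $\omega_x\neq0$, the class cannot have one element. If it had two elements $x,y$, we would get $\xi_x\equiv\xi_y$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{finite}\eqref{lower}]
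By Lemma~\ref{twon}, it suffices to reach a contradiction from $N=2n$ and $n\geq4$. Fix a point of $\M$ and write \eqref{ra} as
\[
\sum_{W_j>0}W_j\,\beta_j\otimes\beta_j=\sum_{W_j<0}|W_j|\,\beta_j\otimes\beta_j .
\]
Let $r$ be the rank of this matrix. Its range is the span of the $\beta_j$ with $W_j>0$, and also the span of those with $W_j<0$. Hence there are at least $r$ classes of each sign. Moreover $r\neq1$, because distinct classes have distinct lines. Since the $\beta_j$ span $\R^{n-1}$, there are at least $n-1-r$ classes with $W_j=0$. By Lemma~\ref{single}, every class with $W_j\geq0$ has at least two elements. Therefore
\[
2n\geq2r+r+2(n-1-r)=2n-2+r,
\]
and $r\in\{0,2\}$.

If $r=2$, then equality holds throughout. There are exactly $n-3\geq1$ classes with $W_j=0$, and each has two elements. Their vectors form a basis of $\R^{n-1}$ modulo the plane containing the remaining $\beta_j$. So these classes are isolated, contrary to Lemma~\ref{pair}.

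Thus $r=0$ at every point, that is, all $W_j$ vanish identically. Every class has at least two elements, so $n-1\leq m\leq n$. If $m=n-1$, then all classes are isolated and $2n\geq3(n-1)$, which is false for $n\geq4$. Hence $m=n$, and $\X$ is the union of $n$ classes $J_j=\{x_j,y_j\}$.

Up to a factor, there is a unique nontrivial relation $\sum_ja_j\beta_j=0$. Since $\omega_{y_j}=-\omega_{x_j}$, equation \eqref{rb} gives
\[
\omega_{x_j}(\xi_{x_j}-\xi_{y_j})=\gamma a_j\quad\text{for }1\leq j\leq n
\]
with a smooth function $\gamma$. By Lemma~\ref{pair}, $\gamma$ is not identically zero. Now \eqref{rc} becomes
\[
0=\sum_j\omega_{x_j}(\xi_{x_j}^2-\xi_{y_j}^2)=\gamma\sum_ja_j(\xi_{x_j}+\xi_{y_j})=\gamma\sum_xE_x'v_x,
\]
where $v_x\coloneqq a_j/\varepsilon_x$ for $x\in J_j$. The constant vector $v$ is nonzero, and it belongs to $V$ because $\sum_xv_xb_x=2\sum_ja_j\beta_j=0$. It is tangent to $\M$ on the open set $\{\gamma\neq0\}$. This contradicts Lemma~\ref{convex}.
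\end{proof}

\subsection{Examples}\label{examples}
\begin{proof}[Proof of Theorem~\ref{finite}\eqref{upper}]
We first give a measure $\mu$ on a set $\X$ of $N_n$ points, an $(n+1)$-dimensional subspace $V\subset\R^\X$, and polynomials $P_x$ of degree at least three such that
\begin{equation}\label{identity}
\sum_x\mu_xP_x(u_x)=0\quad\text{on }S\coloneqq\Bigl\{u\in V\Bigm|\sum_x\mu_xu_x^2=1\Bigr\}.
\end{equation}

For $n=2$, take the counting measure on $\{1,2,3,4\}$ and $V=\{u_1+u_2=u_3+u_4\}$. By Newton's identities, four numbers $y_i$ with sum zero satisfy
\[
6\sum_iy_i^5=5\Bigl(\sum_iy_i^2\Bigr)\Bigl(\sum_iy_i^3\Bigr).
\]
Applying this to $(u_1,u_2,-u_3,-u_4)$ gives \eqref{identity} with $P_1=P_2=-P_3=-P_4=6t^5-5t^3$.

For $n=3$, take the masses $(1,1,4,1,1,4)$ on $\{1,\dots,6\}$ and
\[
V=\{u_1+u_2=2u_3,\ u_4+u_5=2u_6\}.
\]
Put $A=u_1^2+u_2^2+4u_3^2$, and define $A'$ in the same way from $u_4,u_5,u_6$. On $V$ we have $A^2=2(u_1^4+u_2^4+16u_3^4)$, and similarly for $A'$. On $S$ we have $A+A'=1$, hence $A^2-A=A'^2-A'$. This is \eqref{identity} with $P_1=P_2=2t^4-t^2$, $P_3=8t^4-t^2$ and $P_{x+3}=-P_x$.

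For $n\geq4$, take the counting measure on $\{-n,\dots,n\}$ and
\[
V=\{u_i+u_{-i}=2u_0\text{ for }1\leq i\leq n\}.
\]
On $V$ we have $u_i^3+u_{-i}^3=3u_0(u_i^2+u_{-i}^2)-4u_0^3$. Summing over $i$ gives $\sum_{x\neq0}u_x^3=3u_0(1-u_0^2)-4nu_0^3$ on $S$. This is \eqref{identity} with $P_0=(4n+3)t^3-3t$ and $P_x=t^3$ for $x\neq0$.

In each case $V$ contains $\one$ and separates the points of $\X$. Hence there is $u^0\in S$ whose coordinates are distinct and lie in $(a,1)$ for some $a>0$. Choose disjoint compact intervals $K_x\subset(a,1)$ with $u_x^0$ in the interior of $K_x$, and let $K$ be their union.

We claim that some $\varphi\in C^\infty(\R)$ equals $P_x$ on each $K_x$ and has a third derivative that vanishes identically on no open interval. Let $\varphi_0$ be any smooth extension of the $P_x|_{K_x}$. Let $\zeta$ be a smooth function that vanishes on $K$ and is positive and real analytic outside $K$. Being flat on $K$, it is not a polynomial on any interval outside $K$. For each open interval with rational endpoints that is disjoint from $K$, there is thus at most one $\sigma\in\R$ for which $(\varphi_0+\sigma\zeta)'''$ vanishes on it. Choosing $\sigma$ outside this countable set proves the claim.

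Now put
\[
I=(a^2,1),\qquad\ell(t)=\sqrt t,\qquad\tau(t)=t+\delta\varphi(\sqrt t),
\]
where $\delta>0$ is so small that $\tau'>0$ on $I$. Then $E(t)=t^2$ and $Q=1+\delta\varphi''/2$, so Condition~\ref{nondeg} holds. Extend $\one$ to a basis $\one,T_1,\dots,T_n$ of $V$. Since $\one$ is transversal to $S$ at $u^0$, a small neighborhood of $u^0$ in $S$ is a graph $u=\langle\theta,T\rangle-\psi(\theta)$ on which $u_x\in K_x$ for all $x$. The densities $p=u^2$ form an $n$-dimensional $(h,\tau)$-exponential family, and \eqref{identity} gives $\II_\tau\equiv1$.
\end{proof}

\begin{remark}
The gauges constructed above are not real analytic. At most two more points suffice for a real analytic gauge and an ordinary exponential family. Take the counting measure on $\{0,\dots,n\}\times\{0,1\}$ and the densities with $p(i,1)=e\cdot p(i,0)$ and values in $I=(a,1)$, where $a>0$ is small. Let $\ell=\log$ and $\tau(t)=t+\delta\sin(\pi\log t)$ with $0<\delta<a/\pi$. Then Condition~\ref{nondeg} holds, and $\II_\tau\equiv1$ because the sine terms cancel in pairs.
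\end{remark}

\section{Riesz Potentials}\label{riesz}
In this section we fix $n\geq2$ and two distinct numbers $s_1,s_2>n/2-1$. The letter $C$ denotes positive constants depending only on $n,s_1,s_2$. We write $z=(x,y)$ for a point of $\R^n\times\R$ and set
\[
\HH\coloneqq\{y>0\},\qquad o\coloneqq(0,1),\qquad K_R\coloneqq\{y\geq0,\ R^{-1}\leq|z|\leq R\}.
\]
The group $O(n)$ acts on the variable $x$.

\begin{proposition}\label{shell}
There exist $R\geq4$ and a nonzero finite $O(n)$-invariant positive measure $\mu$ on $K_R$, not concentrated on $\{x=0\}$, such that both functions
\[
\theta\mapsto\int\bigl(|x-\theta|^2+y^2\bigr)^{-s_j}d\mu(x,y),\qquad j=1,2,
\]
are constant on $\{\theta\in\R^n\mid|\theta|<R^{-1}\}$.
\end{proposition}

For a single exponent, one can take a weighted hemisphere. This is Newton's shell theorem in Weinstein's axially symmetric potential theory \cite{Weinstein}, and the weight depends on the exponent. For two exponents we argue by duality. If no measure exists, there are positive separating functions on larger and larger sets $K_R$. An estimate of Harnack type allows us to pass to a nonzero nonnegative limit, and this limit turns out to have integral zero on every horizontal hyperplane.

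\subsection{Spherical means}
Let $(a)_m\coloneqq a(a+1)\cdots(a+m-1)$. For $s>0$ and an integer $m\geq0$, define
\[
k_{s,m}(z)\coloneqq\frac{\Delta_x^m|z|^{-2s}}{4^m\,m!\,(n/2)_m}.
\]
We use the following classical facts on the Gegenbauer polynomials \cite[\S4.7 and \S7.33]{Szego}, valid for $|t|\leq1$ and $|r|<1$:
\begin{gather*}
(1-2rt+r^2)^{-s}=\sum_{i\geq0}C_i^{(s)}(t)r^i,\qquad|C_i^{(s)}(t)|\leq\frac{(2s)_i}{i!},\\
C_{2m}^{(s)}(t)=(-1)^m\frac{(s)_m}{m!}\,{}_2F_1\bigl(-m,m+s;\tfrac12;t^2\bigr).
\end{gather*}
By Pizzetti's formula, the mean of $(|x-\theta|^2+y^2)^{-s}$ over the sphere $|\theta|=r$ has the Taylor series
\begin{equation}\label{pizzetti}
\sum_{m\geq0}k_{s,m}(z)\,r^{2m}.
\end{equation}
Comparison with the generating function shows that this series converges to the mean for $r<|z|$, and that
\begin{equation}\label{gegen}
k_{s,m}(z)=|z|^{-2s-2m}\int_{\mathbb{S}^{n-1}}C_{2m}^{(s)}\Bigl(\frac{\langle e,x\rangle}{|z|}\Bigr)de,
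\end{equation}
where $de$ is the uniform probability measure. In particular,
\begin{equation}\label{size}
|k_{s,m}(z)|\leq\max\{1,2s\}^{2m}\,|z|^{-2s-2m}.
\end{equation}

For $a>n/2-1$, let $\sigma_a$ be the probability measure on the hemisphere $\{z\in\HH\mid|z|=1\}$ under which $x$ has density proportional to $(1-|x|^2)^{a-n/2}$.

\begin{lemma}\label{moment}
For $s>n/2-1$ and integers $m,N\geq0$,
\[
\gamma_{m,N}\coloneqq\int k_{s,m}\,d\sigma_{s+N}=(-1)^m\binom Nm\frac{(s)_m}{(s+N+1)_m}.
\]
In particular, $\gamma_{m,N}=0$ for $m>N$.
\end{lemma}
\begin{proof}
Put $a=s+N$. Under $\sigma_a$, the variable $t=\langle e,x\rangle$ has density proportional to $(1-t^2)^{a-1/2}$, so the mean of $t^{2i}$ is $(1/2)_i/(a+1)_i$. By \eqref{gegen} and the Chu--Vandermonde identity,
\[
\gamma_{m,N}=(-1)^m\frac{(s)_m}{m!}\,{}_2F_1(-m,m+s;a+1;1)=(-1)^m\frac{(s)_m}{m!}\,\frac{(N-m+1)_m}{(a+1)_m}.\qedhere
\]
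\end{proof}

\subsection{Estimates for nonnegative combinations}
Let $\mathcal{V}$ be the space of finite sums
\begin{equation}\label{G}
G=\sum_{j=1}^2\sum_{m\geq1}a_{j,m}k_{s_j,m},\qquad a_{j,m}\in\R.
\end{equation}
On $\HH$, consider Weinstein's operators
\[
L_s\coloneqq\Delta_x+\partial_y^2+\frac{2s+1-n}{y}\,\partial_y .
\]
One computes $L_s|z|^{-2s'}=4s'(s'-s)|z|^{-2s'-2}$. Since $L_s$ commutes with $\Delta_x$, it follows that
\begin{equation}\label{raise}
L_sk_{s',m}=4s'(s'-s)\,k_{s'+1,m}.
\end{equation}
Hence every $G\in\mathcal{V}$ satisfies $PG=0$, where $P\coloneqq L_{s_2+1}L_{s_1}$. The principal part of $P$ is the bilaplacian. The equation $PG=0$ is preserved by dilations and by translations in $x$.

For $z=(x,y)\in\HH$, let $A_G(z)$ be the mean of $G$ over the ball $B(z,y/16)$.

\begin{lemma}\label{harnack}
There is an integer $M\geq1$, depending only on $n,s_1,s_2$, with the following property. If $R\geq4$ and $G\in\mathcal{V}$ is nonnegative on $K_R$ with $A_G(o)=1$, then
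\[
|L_{s_i}G(z)|\leq Cy^{-2M}\quad\text{for }i=1,2\text{ and }z\in\HH\text{ with }2/R\leq|z|\leq1.
\]
\end{lemma}
\begin{proof}
Write $B_r=B(o,r)$. First let $G$ be any smooth solution of $PG=0$ on $\HH$ that is nonnegative on $B_{1/2}$. Put $\phi\coloneqq\max\{1/4-|z-o|^2,0\}$. For integers $l\geq5$, the formal adjoint $P^*$ satisfies
\[
P^*(\phi^l)=\phi^{l-4}\bigl(16\,l^4|z-o|^4+O(l^3)\bigr)
\]
uniformly on $B_{1/2}$. Fix $l$ so large that the expression in parentheses is at least $1$ on $B_{1/2}\setminus B_{1/16}$. Integration by parts gives $\int G\,P^*(\phi^l)\,dz=0$, and therefore
\[
\int_{B_{1/3}}G\,dz\leq C\int_{B_{1/16}}G\,dz .
\]
The interior estimate for elliptic equations with smooth coefficients bounds $\|G\|_{C^2(B_{1/4})}$ by $C\|G\|_{L^1(B_{1/3})}$, hence by $CA_G(o)$.

By dilation and translation, whenever $G\geq0$ on $B(z,y/2)$ we have
\begin{equation}\label{local}
\sup_{B(z,y/4)}G+y^2|L_{s_i}G(z)|\leq CA_G(z).
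\end{equation}
If $z'=(x',y')$ satisfies $|z'-z|\leq y/8$, then $B(z',y'/16)\subset B(z,y/4)$. So \eqref{local} gives $A_G(z')\leq CA_G(z)$.

Now let $G$ and $z$ be as in the statement. Go from $o$ horizontally to $(x,1)$ and then vertically to $z$. Every point $z'$ of this path satisfies $|z|\leq|z'|\leq\sqrt2$, so $B(z',y'/2)\subset K_R$. The path can be traversed in at most $9+\log(1/y)/\log(8/7)$ steps of the kind just described. Thus $A_G(z)\leq Cy^{-C}$, and \eqref{local} finishes the proof.
\end{proof}

This bound degenerates at $y=0$. It nevertheless controls all coefficients of $G$, because the weight of $\sigma_{s+N}$ vanishes there to high order.

\begin{lemma}\label{coeff}
Under the assumptions of Lemma~\ref{harnack}, the coefficients in \eqref{G} satisfy
\[
|a_{j,m}|\leq C^m r^{2m-2M}\quad\text{for }j=1,2,\ m\geq1\text{ and }4/R\leq r\leq1.
\]
\end{lemma}
\begin{proof}
Fix $j$, let $i$ be the other index, and put $s\coloneqq s_j+1>n/2$. By \eqref{raise},
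\[
L_{s_i}G=4s_j(s_j-s_i)\sum_{m\geq1}a_{j,m}k_{s,m},
\]
and the factor in front is nonzero. Let $N\geq M$ be an integer. Under $\sigma_{s+N}$, the variable $y^2$ has the beta distribution with parameters $\alpha\coloneqq s+N+1-n/2>M+1$ and $n/2$. Hence
\[
\int y^{-2M}d\sigma_{s+N}=\prod_{l=1}^M\frac{\alpha+n/2-l}{\alpha-l}\leq\Bigl(1+\frac n2\Bigr)^M .
\]
Integrate $(L_{s_i}G)(rz)$ against $\sigma_{s+N}(dz)$. Lemmas~\ref{moment} and~\ref{harnack} and the homogeneity of $k_{s,m}$ give
\[
\Bigl|\sum_{m=1}^Na_{j,m}\gamma_{m,N}\,r^{-2m}\Bigr|\leq Cr^{2s-2M}\leq Cr^{-2M}\quad\text{for }2/R\leq r\leq1,
\]
with $C$ independent of $N$.

Fix $r\in[4/R,1]$ and apply this inequality at $r/\sqrt t$ for $t\in[1,4]$. It shows that the polynomial $\sum_{m=1}^Na_{j,m}\gamma_{m,N}r^{-2m}t^m$ is bounded by $Cr^{-2M}$ on $[1,4]$. By Lagrange interpolation at equally spaced points, the coefficients of a polynomial of degree at most $N$ are bounded by $C^N$ times its maximum modulus on $[1,4]$. Thus
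\[
|a_{j,m}\gamma_{m,N}|\leq C^Nr^{2m-2M}.
\]
For a given $m$, take $N=m+M$. Since $s\geq1$, Lemma~\ref{moment} yields
\[
|\gamma_{m,m+M}|\geq\frac{m!}{(s+M+2m)^m}\geq\bigl(e(s+M+2)\bigr)^{-m},
\]
and the lemma follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{shell}]
We claim that, for some $R\geq4$, no element of $\mathcal{V}$ is strictly positive on $K_R$. Otherwise, for every integer $R\geq4$ choose such an element $G_R$, normalized by $A_{G_R}(o)=1$. By Lemma~\ref{coeff} with $r=1$, its coefficients with $m\leq M$ are bounded independently of $R$. By the same lemma with $r=4/R$ and by \eqref{size}, the sum of its remaining terms is bounded in absolute value by
\[
\sum_{j=1}^2\sum_{m>M}C^m(4/R)^{2m-2M}|z|^{-2s_j-2m}.
\]
This tends to zero locally uniformly on $\HH$ as $R\to\infty$. So a subsequence of $(G_R)$ converges locally uniformly on $\HH$ to some $G_\infty\in\mathcal{V}$ with $G_\infty\geq0$ and $A_{G_\infty}(o)=1$.

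Fix $y>0$ and $m\geq1$. The function $k_{s_j,m}(\cdot,y)$ is $O(|x|^{-2s_j-2m})$, and it is the divergence of a smooth vector field of size $O(|x|^{1-2s_j-2m})$. Since $2s_j+2m>n$, it is integrable over $\R^n$ with integral zero. Hence $\int_{\R^n}G_\infty(x,y)\,dx=0$ for every $y>0$. This forces $G_\infty=0$ on $\HH$, a contradiction. The claim is proved.

For such an $R$, the subspace $\mathcal{V}|_{K_R}$ of $C(K_R)$ does not meet the open convex cone of strictly positive functions. The Hahn--Banach and Riesz theorems give a nonzero finite positive measure $\mu$ on $K_R$ that annihilates $\mathcal{V}$. The elements of $\mathcal{V}$ are $O(n)$-invariant, so by averaging we may take $\mu$ to be $O(n)$-invariant. Since $k_{s_1,1}(0,y)<0$, the measure is not concentrated on $\{x=0\}$.

The two potentials of $\mu$ are radial in $\theta$, so they equal their spherical means. By \eqref{pizzetti}, for $|\theta|<R^{-1}$ they are
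\[
\sum_{m\geq0}|\theta|^{2m}\int k_{s_j,m}\,d\mu=\int k_{s_j,0}\,d\mu .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{compact}}\label{pf2}
For the gauge \eqref{power} we have $\ell''<0$. So if $\nabla^{h,\tau}$ is flat on $\M$, Lemma~\ref{gauss} provides a nonzero function $f=a_0+\langle a,T\rangle$ and a constant $C_0$ with
\begin{equation}\label{weighted}
\int_\X f\,p_\theta^\lambda\,d\mu=C_0\quad\text{on }\M .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{compact}\eqref{nofinite}]
Suppose that $\X$ is finite and \eqref{weighted} holds. As $q\geq1$, the function $E$ is an increasing real analytic diffeomorphism from an interval unbounded below onto $(0,\infty)$. The normalization therefore defines a real analytic function $\psi$ on all of $\R^n$, and \eqref{weighted} extends to every $\theta\in\R^n$.

Take a vertex $t$ of the convex hull of $T(\X)$ and a vector $b$ such that $\langle b,\cdot\rangle$ attains its maximum on this hull only at $t$. The set $S\coloneqq T^{-1}(t)$ is a proper subset of $\X$, and $f$ takes a single value $f_S$ on it. Put
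\[
v(r)\coloneqq r\langle b,t\rangle-\psi(rb),\qquad\Phi_\alpha(v)\coloneqq\sum_{x\in S}\mu_xE(v-c_x)^\alpha\quad\text{for }\alpha=1,\lambda .
\]
Then $p_{rb}(x)=E(v(r)-c_x-r\langle b,t-T(x)\rangle)$. Both $\Phi_1$ and $\Phi_\lambda$ have positive derivative, and $\Phi_1(v_*)=1$ for a unique $v_*$. Since $\Phi_1(v(r))<1$, we have $v(r)<v_*$. Consequently,
\[
\varepsilon(r)\coloneqq\max_{x\notin S}p_{rb}(x)\to0\quad\text{and}\quad v(r)\to v_*\quad\text{as }r\to\infty .
\]

Passing to the limit in \eqref{weighted} gives $C_0=f_S\Phi_\lambda(v_*)$. Thus the affine function $a_0+\langle a,\cdot\rangle$ has the sign of $C_0$ at every vertex. Since $f\neq0$, it follows that $C_0\neq0$, and we may assume $f>0$ on $\X$. Now
\begin{align*}
\Phi_1(v_*)-\Phi_1(v(r))&=\sum_{x\notin S}\mu_x\,p_{rb}(x),\\
f_S\bigl(\Phi_\lambda(v_*)-\Phi_\lambda(v(r))\bigr)&=\sum_{x\notin S}\mu_xf_x\,p_{rb}(x)^\lambda .
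\end{align*}
For large $r$, both left-hand sides are comparable to $v_*-v(r)$. The right-hand sides are comparable to $\varepsilon(r)$ and $\varepsilon(r)^\lambda$, respectively. This is impossible for $\lambda\neq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compact}\eqref{rational}]
Suppose first that \eqref{weighted} holds with $q=1$. We use the zeros of a Laplace transform, as in the classical proof that a nondegenerate bounded random variable is not infinitely divisible (see \cite{Lukacs}). Put
\[
H(\theta)\coloneqq\int_\X e^{\langle\theta,T\rangle-c}\,d\mu,\qquad H_f(\theta)\coloneqq\int_\X fe^{\lambda(\langle\theta,T\rangle-c)}\,d\mu .
\]
Since $\X$ is compact, these are entire functions of exponential type. As $e^\psi=H$, analytic continuation of \eqref{weighted} gives $H_f=C_0H^\lambda$ on $\R^n$. We have $C_0\neq0$, because applying $a_0+\lambda^{-1}\sum_ia_i\partial_i$ to $H_f$ replaces $f$ by $f^2$ and so gives a positive function.

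Restrict both functions to the first complex coordinate axis. Their logarithmic derivatives satisfy $H_f'/H_f=\lambda H'/H$ as meromorphic functions. On the real axis, $(\log H)''$ is a variance of $T_1$ and hence is positive. So $H$ is not the exponential of an affine function, and by Hadamard's factorization theorem it has a zero, say of order $k\geq1$. Comparing residues there gives $\lambda k\in\Z$. Thus $\lambda$ is rational.

Conversely, let $\lambda=m/l$ with distinct positive integers $l,m$, and put $B\coloneqq lm\geq2$. We construct a weight on the unit cube that is comparable to its own $l$-fold and $m$-fold averages. For $r\in\Z[1/B]^n$, let $d(r)$ be the least integer $j\geq0$ with $B^jr\in\Z^n$. Set
\[
D\coloneqq\Z[1/B]^n\cap[0,1]^n,\qquad w(r)\coloneqq B^{-(n+1)d(r)},\qquad W\coloneqq\sum_{r\in D}w(r).
\]
The sum $W$ is finite, since $D$ has $(B^j+1)^n$ points with $d(r)\leq j$. For $k\in\{l,m\}$, the mean of $k$ points of $D$ lies in $D$. For $r\in D$, define
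\[
w_k(r)\coloneqq\sum_{\substack{r_1,\dots,r_k\in D\\ r_1+\dots+r_k=kr}}w(r_1)\cdots w(r_k).
\]
We claim that
\begin{equation}\label{compare}
w(r)\leq w_k(r)\leq kB^{n+1}W^{k-1}w(r).
\end{equation}
For the first inequality, write $kr=r_1+\dots+r_k$ with $r_1\in D$ and $r_2,\dots,r_k\in\{0,1\}^n$. Then $d(r_1)=d(kr)\leq d(r)$, so this term alone is at least $w(r)$. For the second, every term has an index $i$ with $d(r_i)\geq d(kr)\geq d(r)-1$, where we used that $k$ divides $B$. Thus $w(r_i)\leq B^{n+1}w(r)$. As $r_i$ is determined by the other $k-1$ points, summing over these points and over $i$ proves \eqref{compare}.

By \eqref{compare}, the function $c_D\coloneqq(\lambda-1)^{-1}\log(w_l/w_m)$ is bounded on $D$. Let $\X\subset\R^n\times\R$ be the closure of its graph, which is compact, and let $T$ and $c$ be the two projections. Let $\mu$ give the mass $w_l(r)e^{c_D(r)}$ to $(r,c_D(r))$ for each $r\in D$. This is a finite measure with support $\X$, and $\one,T_1,\dots,T_n$ are linearly independent. Under $T$, the measures $e^{-c}\mu$ and $e^{-\lambda c}\mu$ are sent to $w_l$ and $w_m$, respectively.

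With $\Lambda(\theta)\coloneqq\sum_{r\in D}w(r)e^{\langle\theta,r\rangle}$, we have $\sum_{r\in D}w_k(r)e^{\langle\theta,r\rangle}=\Lambda(\theta/k)^k$. Therefore
\[
p_\theta\coloneqq\Lambda(\theta/l)^{-l}\,e^{\langle\theta,T\rangle-c},\qquad\theta\in\R^n,
\]
is an exponential family over $\X$, and
\[
\II_\tau(p_\theta)=\Lambda(\theta/l)^{-l\lambda}\,\Lambda(\lambda\theta/m)^m=1 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{compact}\eqref{deformed}]
Put $s_1\coloneqq1/(q-1)$ and $s_2\coloneqq\lambda s_1$. These numbers are distinct, and the assumption on $n$ says that both exceed $n/2-1$. Take $R$ and $\mu$ from Proposition~\ref{shell}, and scale $\mu$ so that the first potential equals $1$ on $\{|\theta|<R^{-1}\}$. Let $\X$ be the support of $\mu$. For $|\theta|<R^{-1}$, the function
\[
p_\theta(x,y)\coloneqq\bigl(|x-\theta|^2+y^2\bigr)^{-s_1}
\]
is a continuous positive probability density on the compact set $\X$. It satisfies
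\[
\ln_q(p_\theta(x,y))=\langle\theta,2s_1x\rangle-s_1(|x|^2+y^2-1)-s_1|\theta|^2 .
\]
Since $\X$ is $O(n)$-invariant and contains a point with $x\neq0$, the functions $\one,x_1,\dots,x_n$ are linearly independent on it. Hence $\{p_\theta\}$ is an $n$-dimensional $(h,\tau)$-exponential family. Finally, $\II_\tau(p_\theta)$ is the second potential, which is constant.
\end{proof}

\begin{remark}
The restriction on $n$ in Theorem~\ref{compact}\eqref{deformed} cannot be removed by improving Proposition~\ref{shell}. Indeed,
\[
\Delta_x|z|^{-2s}=2s\bigl(2(s+1)|x|^2-n|z|^2\bigr)|z|^{-2s-4}
\]
is negative everywhere if $0<s<n/2-1$, so the proposition fails for such an exponent. We do not know whether other families over compact sample spaces exist when $q>1$ and $(n-2)(q-1)\geq2\min\{1,\lambda\}$.
\end{remark}

\begin{thebibliography}{99}
\bibitem{Amari} S.~Amari, \emph{Information geometry of positive measures and positive-definite matrices: decomposable dually flat structure}, Entropy \textbf{16} (2014), 2131--2145.
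\bibitem{AOM} S.~Amari, A.~Ohara and H.~Matsuzoe, \emph{Geometry of deformed exponential families: invariant, dually-flat and conformal geometries}, Physica A \textbf{391} (2012), 4308--4319.
\bibitem{Chern} S.-S.~Chern, \emph{Abz\"ahlungen f\"ur Gewebe}, Abh. Math. Sem. Univ. Hamburg \textbf{11} (1935), 163--170.
\bibitem{CCA} A.~Cichocki, S.~Cruces and S.~Amari, \emph{Generalized alpha-beta divergences and their application to robust nonnegative matrix factorization}, Entropy \textbf{13} (2011), 134--170.
\bibitem{Little} J.~B.~Little, \emph{Translation manifolds and the converse of Abel's theorem}, Compositio Math. \textbf{49} (1983), 147--171.
\bibitem{Lukacs} E.~Lukacs, \emph{Characteristic Functions}, 2nd ed., Griffin, London, 1970.
\bibitem{MT} H.~Matsuzoe and A.~Takatsu, \emph{Divergence and deformed exponential family}, arXiv:2512.21532 (2025).
\bibitem{NZ} J.~Naudts and J.~Zhang, \emph{Rho--tau embedding and gauge freedom in information geometry}, Inf. Geom. \textbf{1} (2018), 79--115.
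\bibitem{NS} K.~Nomizu and T.~Sasaki, \emph{Affine Differential Geometry}, Cambridge University Press, 1994.
\bibitem{OI} A.~Ohara and H.~Ishi, \emph{Doubly autoparallel structure on the probability simplex}, arXiv:1711.11456 (2017).
\bibitem{Szego} G.~Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., American Mathematical Society, 1975.
\bibitem{Weinstein} A.~Weinstein, \emph{Generalized axially symmetric potential theory}, Bull. Amer. Math. Soc. \textbf{59} (1953), 20--38.
\bibitem{Zhang} J.~Zhang, \emph{Divergence function, duality, and convex analysis}, Neural Comput. \textbf{16} (2004), 159--195.
\end{thebibliography}
\end{document}
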